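# Random Bounds Steer Factor-Bounded Nonnegative Matrix Factorization to Local Minimizers

Claude

*Autonomous unpublished manuscript*

Factor-bounded Nonnegative Matrix Factorization (NMF) restricts every entry of both factors to an interval. Alternating projected gradient descent is known to converge for this problem, but the guaranteed limit is only a critical point and the guaranteed rate is only sublinear. The usual arguments for saddle avoidance do not apply, because the projection collapses open sets onto faces and strict complementarity can fail. In this article, we show that the bounds themselves can supply the missing randomness. For almost all data, bounds, and starting points, the unmodified algorithm converges linearly to a local minimizer. For every data matrix, it avoids active strict saddles for almost all step sizes, bounds, and starting points. No damping, injected noise, or change of objective is required. In addition, we show that the condition on the bounds cannot be dropped: with the common interval [0, 1], the algorithm converges to a strict saddle on an open set of data and starting points.

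CCS Concepts: • **Computing methodologies** → **Machine learning algorithms**;

Additional Key Words and Phrases: Nonnegative matrix factorization, box constraints, saddle avoidance, local minimizers

## 1 INTRODUCTION

Given a data matrix $X\in\mathbb R_+^{m\times n}$, **Nonnegative Matrix Factorization (NMF)** looks for factors $F\in\mathbb R_+^{m\times r}$ and $G\in\mathbb R_+^{r\times n}$ that minimize

$$h(F,G)=\tfrac12\|X-FG\|_F^2. \tag{1}$$

Liu et al. [8] placed lower and upper bounds on the entries of the factors and applied **alternating projected gradient descent (PGrad)**. Their main result states that, for small constant step sizes, the whole sequence converges to a critical point, at least sublinearly [8, Theorems 2 and 3]. The general theory of proximal alternating linearized minimization [1] gives the same conclusion for larger steps. Neither result excludes saddle points. The rate in both depends on an unspecified Kurdyka–Łojasiewicz exponent; see [6] for such exponents in unconstrained factorization.

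Without constraints, randomly initialized gradient and block gradient methods avoid strict saddles [7, 13]. The proofs require that preimages of null sets under the iteration be null [10]. A projection does not have this property, and projected gradient descent can reach a strict saddle with positive probability [11]. To recover the property, Davis and Drusvyatskiy [3] averaged each proximal step with the previous iterate. Their damped method avoids *active* strict saddles, which on a box are the strict saddles satisfying strict complementarity, and it finds local minimizers after almost every linear tilt of the objective. Other approaches add noise at every step [4], randomize the steps of a sparse optimization method [16], or solve NMF by multiplicative weights [12]. These results do not cover PGrad.

A second obstacle comes from the invariance $h(tF,G/t)=h(F,G)$. Rescaling an interior critical point until it meets a bound produces a critical point that violates strict complementarity. Classical active-set identification [2] is therefore unavailable, even for generic data and bounds. Recent identification results for degenerate problems [5, 15] concern convex primal–dual methods.

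In this article, we strengthen the convergence theorem of [8] while keeping its algorithm and objective. We prove that (1) for **every** data matrix and almost all step sizes, bounds, and starting points, PGrad avoids active strict saddles (Theorem 1); (2) for **every** admissible choice of step sizes and almost all data, bounds, and starting points, it converges **linearly to a local minimizer** (Theorem 2); and (3) both statements become false if all intervals are fixed at $[0,1]$ (Theorem 3). The main idea is that a clipped coordinate loses its random initial value but acquires the value of a random bound. If the coordinate is later released for good, that bound serves as a new initial value and plays no further role in the iteration.

## 2 FACTOR-BOUNDED NMF

We regard $W=(F,G)$ as a vector in $\mathbb R^d$, where $d=r(m+n)$, with coordinates $W(j)$. Let $a=(F_L,G_L)$ and $b=(F_U,G_U)$ satisfy $0\le a<b$ entrywise. The problem is

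$$\min_{W\in\mathbb B}h(W),\qquad \mathbb B=\mathbb F\times\mathbb G=\{W:a\le W\le b\}. \tag{2}$$

### 2.1 Alternating Projected Gradient Descent

The projections $\mathcal P_{\mathbb F}$ and $\mathcal P_{\mathbb G}$ clip each entry to its interval.

> **ALGORITHM 1:** PGrad [8].
>
> **Input:** data $X$, bounds $a,b$, starting point $W_0\in\mathbb B$, step sizes $\lambda,\mu>0$.
>
> **for** $k=1,2,\dots$ **do**
>
> $\quad F_k=\mathcal P_{\mathbb F}\big(F_{k-1}-\lambda\nabla_Fh(F_{k-1},G_{k-1})\big)$,
>
> $\quad G_k=\mathcal P_{\mathbb G}\big(G_{k-1}-\mu\nabla_Gh(F_k,G_{k-1})\big)$.
>
> **end for**

We call the input *admissible* if

$$\lambda\|G_U\|_2^2<1,\qquad \mu\|F_U\|_2^2<1. \tag{3}$$

All runs below have admissible input, and "almost every" refers to Lebesgue measure on the admissible values of the parameters named.

*Remark 1.* The analysis in [8] assumes $\lambda,\mu<1/L_c$, where $L_c=2(\|F_U\|_F^2+\|G_U\|_F^2+\|F_U\|_F\|G_U\|_F+\|X\|_F)$. This implies Equation (3).

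*Remark 2.* To use a statement about almost every $(a,b,W_0)$, move each prescribed bound inward by an independent uniform amount from an arbitrarily short interval, and draw $W_0$ uniformly from the resulting box. This is done once, before the first iteration.

## 3 CONVERGENCE ANALYSIS

In this section, we first treat runs whose clipping pattern stabilizes. We then show that the pattern does stabilize for almost all data.

We write $\Delta x_k=x_k-x_{k-1}$ and $\operatorname{rate}(x)=\limsup_k\|x_k\|^{1/k}$. A set of indices used as a subscript denotes a subvector or a principal submatrix. The positive constants $c,C$ may change from line to line and may depend on the run, but not on $k$. Let $D=\operatorname{diag}(\lambda^{-1}\mathrm{Id},\mu^{-1}\mathrm{Id})$, and define the multipliers

$$\nu_k=\big(\nabla_Fh(F_{k-1},G_{k-1}),\ \nabla_Gh(F_k,G_{k-1})\big)+D\,\Delta W_k. \tag{4}$$

Then $\nu_k(j)$ is nonnegative if $W_k(j)=a_j$, nonpositive if $W_k(j)=b_j$, and zero otherwise. It vanishes exactly when the projection leaves coordinate $j$ unchanged.

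**Proposition 1 (Known convergence properties [1, 8]).** *Every run converges to a critical point $W^\star$ of Equation (2), and*

$$h(W_{k-1})-h(W_k)\ge c\|\Delta W_k\|^2,\qquad \|\nabla h(W_k)-\nu_k\|\le C\|\Delta W_k\|. \tag{5}$$

**Proof of Proposition 1.** On $\mathbb B$, the two partial gradients have Lipschitz constants at most $\|G_U\|_2^2$ and $\|F_U\|_2^2$ in their own blocks. The descent lemma and Equation (4) give Equation (5). By [1, Theorem 1], a bounded sequence of alternating proximal gradient steps, with step sizes a fixed fraction below the reciprocal block Lipschitz constants, converges to a critical point of a semialgebraic objective. □

In particular, $\nu_k\to\nabla h(W^\star)$. Set

$$K=\{j:a_j<W^\star(j)<b_j\},\qquad Z=\{j:\partial_jh(W^\star)=0\}\supseteq K.$$

Strict complementarity means $K=Z$. The limit is an *active strict saddle* if $K=Z$ and $\nabla^2h(W^\star)_K$ has a negative eigenvalue.

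*Definition 1.* A run *settles* if there is a set $I$ such that, for all large $k$, the coordinates in $I$ are constant at bounds and $\nu_k$ vanishes outside $I$.

A run with a strictly complementary limit settles, with $I=K^c$, because $\nu_k\to\nabla h(W^\star)$.

For a set $I$ and fixed values of its coordinates, the *face map* $\Phi:\mathbb R^{I^c}\to\mathbb R^{I^c}$ performs one iteration with those coordinates frozen and the others unprojected. It is a polynomial map. Suppose that the frozen values are $W^\star_I$ and that $I^c\subseteq Z$, so that $W^\star_{I^c}$ is a fixed point. Restricting $D$ to $I^c$, write

$$\nabla^2h(W^\star)_{I^c}=D-A+U+U^T,\qquad A=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\quad U=\begin{bmatrix}0&E\\0&0\end{bmatrix}, \tag{6}$$

where the blocks correspond to $F$ and $G$. Equation (3) gives $A\succ0$. The Jacobian of $\Phi$ at the fixed point is $B=(D+U^T)^{-1}(A-U)$.

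**Lemma 1.** *All eigenvalues of $B$ are real and positive. If the matrix in Equation (6) has a negative eigenvalue, then $B$ has an eigenvalue greater than one.*

**Proof.** The matrix $B$ is invertible because $A\succ0$. As in the classical analysis of Gauss–Seidel iterations, put $P(s)=s^2D+s(U+U^T)-A$. For complex $s\ne0$, the equation $B(u,v)=s^2(u,v)$ is equivalent to $P(s)(su,v)=0$. If $P(s)x=0$ with $x\neq0$, then $x^*P(s)x=0$ is a real quadratic equation in $s$ with positive discriminant. Hence $s$ is real. Finally, $P(1)$ is the matrix in Equation (6), and $P(s)\succ0$ for large $s$. A negative eigenvalue of $P(1)$ therefore makes $P(s)$ singular for some $s>1$. □

**Theorem 1 (Saddle avoidance).** *The implication*

$$\text{the run settles}\quad\Longrightarrow\quad\nabla^2h(W^\star)_Z\succeq0 \tag{7}$$

*holds in each of the following cases:*

*(P1) for every $X$, every $(\lambda,\mu)$ outside a null set $\mathcal E_X$, and almost every $(a,b,W_0)$, where $\mathcal E_X$ meets each ray from the origin in a countable set;*

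*(P2) for every $(\lambda,\mu)$ and almost every $(X,a,b,W_0)$.*

*In particular, in both cases the limit is not an active strict saddle.*

**Proof of Theorem 1.** We use two standard facts about a $C^1$ self-map of a Euclidean space whose Jacobian is invertible almost everywhere [10, Theorems 6 and 2]. First, preimages of null sets are null. Second, the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set. We also follow [10] in separating countably many initial histories and excluding exceptional step sizes.

*Step 1: the sources.* Consider a settled run for which $\nabla^2h(W^\star)_K$ has a negative eigenvalue. Choose $I$ and $k_0\ge1$ so that Definition 1 applies for $k\ge k_0$. Label each pair $(k,j)$ with $1\le k\le k_0$ as lower, upper, or free, according to whether $W_k(j)$ equals $a_j$, equals $b_j$, or lies between them. We call $k_0$, $I$, and these labels an *itinerary*. There are countably many itineraries.

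Fix one. For arbitrary real parameters, perform $k_0$ unprojected iterations, overwriting each coordinate labeled lower or upper by the corresponding bound. This defines a polynomial map $\Psi(X,a,b,W_0,\lambda,\mu)$, which equals $W_{k_0}$ on runs with this itinerary.

For $j\notin I$, let the *source* $s_j$ be the variable $a_j$ or $b_j$ used in the last overwriting of coordinate $j$. If there is no overwriting, let $s_j=W_0(j)$. The sources are distinct variables. Consider the polynomial

$$\Theta=\det\frac{\partial\Psi_{I^c}}{\partial s}.$$

When $\lambda=\mu=0$, we have $\Psi_{I^c}=s$, and so $\Theta=1$. Let $\mathcal E_X$ be the union, over all itineraries, of the zero sets of $(\lambda,\mu)\mapsto\Theta(X,0,0,0,\lambda,\mu)$. It has the properties in (P1), and outside it $\Theta$ is a nonzero polynomial in $(a,b,W_0)$.

When $X=0$, the gradient of $h$ is homogeneous of degree three, so $\Psi_{I^c}$ equals $s$ plus terms of degree at least three in $(a,b,W_0)$. Hence $\Theta(0,0,0,0,\lambda,\mu)=1$. In case (P2), $\Theta$ is therefore a nonzero polynomial in $(X,a,b,W_0)$.

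*Step 2: curvature on $K$.* In either case, fix all parameters other than the sources. For almost every such choice, $\Theta$ is a nonzero polynomial in $s$, so preimages of null sets under $s\mapsto\Psi_{I^c}$ are null.

After time $k_0$, the run follows the face map $\Phi$. This map depends only on $X$, $\lambda$, $\mu$, and the bounds of coordinates in $I$. *It does not depend on the sources.* If a run of the kind considered exists for the fixed parameters, Lemma 1 shows that the Jacobian determinant of $\Phi$ is a nonzero polynomial. The points attracted to its unstable fixed points then form a null set $\mathcal N$, independent of $s$.

Since $K\subseteq I^c$, Lemma 1 also gives $\Psi_{I^c}\in\mathcal N$ for every such run. Its sources therefore lie in a null set. The event under consideration is Borel, because each iterate is continuous in the parameters. Fubini's theorem and a union over itineraries show that, almost everywhere, a settled run satisfies $\nabla^2h(W^\star)_K\succeq0$.

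*Step 3: curvature on $Z$.* We apply Sard's theorem to the bounds, in the spirit of [14]. Fix $X$. For each pair of index sets $K\subseteq Z$, partition the algebraic set $\{W:(\nabla h(W))_Z=0\}$ into finitely many smooth manifolds. For almost every $(a,b)$, every vector with entries in $\{a_j,b_j\}$, $j\notin K$, is a regular value of $W\mapsto W_{K^c}$ on each manifold.

Now let $K,Z$ belong to $W^\star$, and let $v$ be supported on $Z$. The manifold through $W^\star$ has a tangent vector $u$ with $u_{K^c}=v_{K^c}$. Then $u$ is supported on $Z$, the difference $v-u$ is supported on $K$, and tangency gives $(\nabla^2h(W^\star)u)_Z=0$. Thus

$$v^T\nabla^2h(W^\star)v=(v-u)^T\nabla^2h(W^\star)(v-u).$$

So semidefiniteness on $K$ implies semidefiniteness on $Z$. The triples $(X,a,b)$ for which this fails at some critical point form a semialgebraic set with null slices, which is therefore null. This proves Equation (7) in both cases. □

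When strict complementarity fails, a coordinate could in principle be clipped and released infinitely often. The next result excludes this for linearly convergent runs, so Theorem 1 applies to all of them.

**Proposition 2.** *If $\operatorname{rate}(W_k-W^\star)<1$, then the run settles.*

We first prove a version for linear recursions. Given an index set $J$, call $(z,\nu)$ *complementary* if $z_J\ge0$, $\nu_J\ge0$, $\nu_{J^c}=0$, and $\langle z,\nu\rangle=0$.

**Lemma 2.** *Let $D,A\succ0$ be block diagonal, let $U$ have the form in Equation (6), and let $p$ be a vector polynomial. Suppose that complementary pairs $(z_k,\nu_k)$ satisfy*

$$(D+U^T)z_k-(A-U)z_{k-1}=p(k)+\nu_k+e_k, \tag{8}$$

*with $\operatorname{rate}(z)\le1$ and $\operatorname{rate}(e)<1$. Suppose also that, for every $j\in J$, each of $z_k(j)$ and $\nu_k(j)$ vanishes infinitely often. Then $\operatorname{rate}(z_J,\nu)<1$.*

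**Proof.** Put $H=D-A+U+U^T$ and $M=A-U$. The left side of Equation (8) equals $Hz_k+M\Delta z_k$, and $H+M+M^T=D+A\succ0$.

*Step 1: constant forcing.* We adapt the error-bound method for matrix splittings [9]. Let complementary pairs $(\xi_k,\omega_k)$ satisfy

$$H\xi_k+M\Delta\xi_k=q+\omega_k+\varepsilon_k. \tag{9}$$

Put $f(\xi)=\frac12\xi^TH\xi-q^T\xi$ and $f_k=f(\xi_k)$. Since $\langle\omega_k,\Delta\xi_k\rangle\le0$, expanding $f$ gives

$$f_k-f_{k-1}\le-c\|\Delta\xi_k\|^2+\langle\varepsilon_k,\Delta\xi_k\rangle. \tag{10}$$

Let $S=S_k$ be the complement of $\{j\in J:\xi_k(j)=0\}$, and let $\eta_k=\|\Delta\xi_k\|+\|\varepsilon_k\|$. The vector $\xi_k$ is supported on $S$, and $\omega_k$ vanishes there. Hence $\|H_S(\xi_k)_S-q_S\|\le C\eta_k$.

Call $S$ *solvable* if $q_S\in\operatorname{range}H_S$. In that case, $f$ has a single value $f_S$ on the solutions of $H_S\xi_S=q_S$ supported on $S$. As there are finitely many sets $S$,

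$$|f_k-f_{S_k}|\le C\eta_k^2\ \text{ if $S_k$ is solvable},\qquad \eta_k\ge c\ \text{ otherwise}. \tag{11}$$

We claim that there is a number $f_*$ such that $t_k=f_k-f_*$ satisfies

$$|t_k|\le C\big(\|\Delta\xi_k\|^2+\|\varepsilon_k\|^2\big)\quad\text{for large }k \tag{12}$$

in each of two cases:

- (a) $q=0$ and $\operatorname{rate}(\xi)\le1$;
- (b) $\varepsilon_k\to0$, $\Delta\xi_k=O(1)$, and $\xi_k=o(k)$. In this case, we also claim $\Delta\xi_k\to0$.

In case (a), every $S$ is solvable with $f_S=0$.

In case (b), fix a small $\delta>0$, and call $k$ *quiet* if $\|\Delta\xi_k\|\le\delta$. At large indices that are not quiet, $f$ decreases by at least $c\|\Delta\xi_k\|^2$. There are infinitely many quiet indices, because $f_k=\frac12\langle\xi_k,\varepsilon_k-M\Delta\xi_k-q\rangle=o(k)$. At large quiet indices, $S_k$ is solvable. For consecutive large quiet indices $k<k'$, Equations (10) and (11) give

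$$f_{S_{k'}}\le f_{S_k}+C\delta^2-c\sum_{k<l<k'}\|\Delta\xi_l\|^2,$$

with constants independent of $\delta$. Take $C\delta^2$ smaller than every gap between distinct values $f_S$. Along quiet indices, $f_{S_k}$ is then eventually nonincreasing, and hence eventually constant. It follows that $\limsup\|\Delta\xi_k\|\le C\delta$. Thus $\Delta\xi_k\to0$, every large index is quiet, and Equation (12) holds.

In both cases, Equations (10) and (12) give $|t_k|\le C_1(t_{k-1}-t_k)+C\|\varepsilon_k\|^2$ for some $C_1>1$. Therefore

$$t_k\le\tfrac{C_1}{C_1+1}\,t_{k-1}+C\|\varepsilon_k\|^2,\qquad -t_{k-1}\le\tfrac{C_1-1}{C_1}(-t_k)+C\|\varepsilon_k\|^2.$$

Iterate the first inequality from a fixed index and the second from infinity, using $\operatorname{rate}(t)\le1$. Together with Equation (10), this gives, for some $\theta\in(0,1)$,

$$|t_k|+\|\Delta\xi_k\|^2\le C\theta^k+C\sum_l\theta^{|k-l|}\|\varepsilon_l\|^2. \tag{13}$$

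*Step 2: induction on the degree.* Apply case (a) with $\xi=z$ and $\varepsilon_k=p(k)+e_k$. It shows that $\Delta z_k=O(k^\beta)$ whenever $\beta\ge0$ and $\deg p\le\beta$. It therefore suffices to prove the lemma under the additional assumptions

$$\deg p\le\beta,\qquad z_k=o(k^{\beta+1}), \tag{14}$$

by induction on the integer $\beta\ge0$.

For $\beta=0$, case (b) and Equation (13) show that $z_k$ converges geometrically. By Equation (8), so does $\nu_k$. The limits of $(z_k)_J$ and $\nu_k$ are zero by hypothesis, as required.

Let $\beta\ge1$, and set $\xi_k=\big((k-\frac12)^{-\beta}z_k^F,\ k^{-\beta}z_k^G\big)$, where superscripts denote the two blocks. Divide the first block row of Equation (8) by $(k-1)^\beta$ and the second by $(k-\frac12)^\beta$. We obtain Equation (9), where $q$ is the coefficient of $k^\beta$ in $p$, the vector $\omega_k$ is the rescaled multiplier, and

$$\varepsilon_k=-\frac{N\xi_k-q'}{k}+O\Big(\frac{\|\Delta\xi_k\|}{k}+\frac{1+\|\xi_k\|}{k^2}\Big),\qquad N=\frac\beta2(D+A)\succ0, \tag{15}$$

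for a constant vector $q'$. The assumptions of case (b) hold, so $\Delta\xi_k\to0$ and Equation (12) is available.

*Step 3: boundedness of $\xi_k$.* Let $\gamma(\xi)=\frac12\xi^TN\xi-q'^T\xi+C_0$, with $C_0$ large enough that $\gamma(\xi)\ge c(1+\|\xi\|^2)$. Define

$$\gamma_k=\gamma(\xi_k),\qquad d_k=k\|\Delta\xi_k\|^2,\qquad V_k=(k+1)t_k+\gamma_k.$$

Equations (12) and (15) give $|t_k|\le C(d_k/k+\gamma_k/k^2)$. Convexity gives $\gamma_k-\gamma_{k-1}\le\langle N\xi_k-q',\Delta\xi_k\rangle$. Using these facts and Equation (10) multiplied by $k$, we find that for large $k$,

$$V_k-V_{k-1}\le-cd_k+C\gamma_k/k^2,\qquad 0<\gamma_k\le2V_k+Cd_k.$$

Consequently,

$$V_k-V_{k-1}\le-cd_k+CV_k/k^2. \tag{16}$$

Suppose that $V_{k-1}<0$ at a large index. Equation (16) gives $V_k\le V_{k-1}$. Since $d_k\ge-cV_k$, it then gives $V_k\le(1+c)V_{k-1}$. This forces exponential growth of $|V_k|$, whereas $V_k=O(k^2)$. Hence $V_k\ge0$ eventually. As $\sum k^{-2}<\infty$, Equation (16) now shows that $V_k$ is bounded and $\sum d_k<\infty$. In particular, $\xi_k$ is bounded.

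*Step 4: convergence of $\xi_k$.* For large $k$, the set $S=S_k$ is solvable. Let $\Pi_S$ be the orthogonal projection onto $\ker H_S$. The system

$$H_S\xi_S=q_S,\qquad \Pi_S(N_S\xi_S-q'_S)=0,\qquad \xi_{S^c}=0$$

has a unique solution $\xi^S$, because it describes the minimizer of $\gamma$ on an affine space. Restrict Equation (9) to $S$, and also apply $k\Pi_S$ to this restriction. By Equation (15), $\xi_k$ satisfies the system with error $O(k\|\Delta\xi_k\|+1/k)$. Thus the distance $\varrho_k$ from $\xi_k$ to the finite set $\{\xi^S\}$ obeys

$$\varrho_k\le C\big(k\|\Delta\xi_k\|+1/k\big).$$

Since $\sum d_k<\infty$, we have $\liminf\varrho_k=0$. For large $k$ with $\varrho_k\ge\delta$, we also have $\|\Delta\xi_k\|\le Cd_k/\delta$. These steps have finite total length, so $\varrho_k$ passes from below $\delta$ to above $2\delta$ only finitely often. Hence $\varrho_k\to0$. As $\Delta\xi_k\to0$, the sequence converges to a single point $\xi^*$, and $\omega_k\to H\xi^*-q$.

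The vanishing hypothesis now gives $\xi^*_J=0$ and $H\xi^*=q$. Replace $z_k$ by $z_k-k^\beta\xi^*=o(k^\beta)$. This changes neither $(z_k)_J$ nor $\nu_k$, and it replaces $p(k)$ by

$$p(k)-k^\beta q-\big(k^\beta-(k-1)^\beta\big)M\xi^*.$$

Equation (14) then holds with $\beta-1$, which completes the induction. □

**Proof of Proposition 2.** Let $I$ consist of the coordinates that are eventually constant at a bound. We freeze them and work on $I^c$. Let $J\subseteq I^c$ consist of the coordinates with $\nu_k(j)\ne0$ infinitely often, and suppose that $J\ne\emptyset$.

For $j\in J$, the limit $W^\star(j)$ is a bound. Put $x_k=(W_k-W^\star)_{I^c}$, and reverse the sign of each coordinate in $J$ whose limit is an upper bound. This preserves the structure of Equation (6), and $(x_k,\nu_k)$ is complementary for large $k$. For $j\in J$, the value $x_k(j)$ is zero infinitely often and positive infinitely often. Thus $\nu_k(j)$ also vanishes infinitely often, and $I^c\subseteq Z$.

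In these coordinates $\Phi(0)=0$, and Equation (4) gives

$$x_k=\Phi(x_{k-1})+O(\|\nu_k\|), \tag{17}$$

$$(D+U^T)x_k-(A-U)x_{k-1}=\nu_k+\chi(x_{k-1},x_k), \tag{18}$$

where the polynomial $\chi$ has only terms of degree at least two. Let $\kappa=\operatorname{rate}(x)<1$ and $\sigma=\operatorname{rate}(x_J,\nu)\le\kappa$.

*Case I: $\sigma>0$.* By an *exponential polynomial* we mean a finite sum of terms $p(k)\rho^k$ with $p$ polynomial and $\rho>0$. The rate of a nonzero exponential polynomial is its largest base.

We use the following elementary fact. Suppose that $T$ has positive real eigenvalues and that $v_k-Tv_{k-1}$ is an exponential polynomial plus a sequence of rate at most $\tau$. Then $v_k$ has the same form. To see this, triangularize $T$ and solve the scalar recursions in turn. The error is summed from the initial index when the eigenvalue is at most $\tau$, and from infinity otherwise.

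Choose $\ell\ge2$ with $\kappa^{\ell+1}<\sigma$. As in Carleman linearization, let $v(x)$ list the monomials of degrees $2,\dots,\ell$. Then $v(\Phi(x))=Tv(x)+O(\|x\|^{\ell+1})$, where $T$ is block triangular by degree. Its eigenvalues are products of eigenvalues of $B$, so they are positive by Lemma 1. Equation (17) gives

$$v(x_k)=Tv(x_{k-1})+O\big(\|x_{k-1}\|^{\ell+1}+\|\nu_k\|(\|x_{k-1}\|+\|\nu_k\|)\big).$$

This error has rate less than $\sigma$. Up to an error of the same order, $\chi(x_{k-1},x_k)$ is a linear function of $v(x_{k-1})$. It is therefore an exponential polynomial plus a sequence of rate less than $\sigma$.

Applying the same fact to Equation (18), we write $x_k=\bar x_k+x'_k$, where $\bar x$ is an exponential polynomial with all bases greater than $\sigma$, and $\operatorname{rate}(x')\le\sigma$. Since $\operatorname{rate}(x_J)\le\sigma$, we have $\bar x_J=0$. Substitute into Equation (18). The terms with bases greater than $\sigma$ must cancel, leaving

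$$(D+U^T)x'_k-(A-U)x'_{k-1}=\nu_k+p(k)\sigma^k+e_k,\qquad \operatorname{rate}(e)<\sigma.$$

Set $z_k=\big(\sigma^{-k+1/2}(x'_k)^F,\ \sigma^{-k}(x'_k)^G\big)$, and divide the two block rows by $\sigma^{k-1}$ and $\sigma^{k-1/2}$. The result is Equation (8) with $\sigma^{1/2}D$ and $\sigma^{-1/2}A$ in place of $D$ and $A$. Lemma 2 gives $\operatorname{rate}(x_J,\nu)<\sigma$, a contradiction.

*Case II: $\sigma=0$.* By Lemma 1, $\Phi$ has an analytic inverse near zero. The ring of real analytic germs at zero is Noetherian. Hence, for some $\ell\ge1$, the components of $(\Phi^{-\ell})_J$ lie in the ideal generated by the components of $(\Phi^{-i})_J$, $0\le i<\ell$. Composing with $\Phi^{\ell-1}$ gives

$$\|\Phi^{-1}(x)_J\|\le C\sum_{i=0}^{\ell-1}\|\Phi^i(x)_J\|\quad\text{near }0.$$

Put $\tilde x=\Phi^{-1}(x_k)$ and $\zeta_k=\sum_{i=0}^{\ell-1}\big(\|(x_{k+i})_J\|+\|\nu_{k+i+1}\|\big)$. Equation (17) then yields $\|\tilde x_J\|\le C\zeta_k$.

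The projected iteration from $x_{k-1}$ and the unprojected iteration from $\tilde x$ have the same output. Before projection, each half-step is affine in its own block. Subtracting the second half-steps, and then the first, gives

$$x_{k-1}^G-\tilde x^G=-A_{2,k}^{-1}\nu_k^G,\qquad x_{k-1}^F-\tilde x^F=-A_{1,k}^{-1}\nu_k^F+O(\|\nu_k^G\|),$$

where $A_{i,k}\to A_i\succ0$. Pair the first identity with $\nu_k^G$ and use $\langle\nu_k^G,x_{k-1}^G\rangle\ge0$. This gives $\|\nu_k^G\|\le C\|\tilde x_J\|$. Pairing the second with $\nu_k^F$ gives the same bound for $\nu_k^F$.

It follows that $\|\nu_k\|+\|(x_{k-1})_J\|\le C\zeta_k$, and so $\zeta_{k-1}\le C\zeta_k$ for all large $k$. Since $\operatorname{rate}(\zeta)=0$, the sequence $\zeta_k$ is eventually zero. This contradicts $J\neq\emptyset$ and completes the proof of Proposition 2. □

We can now prove the main result.

**Theorem 2 (Convergence to a local minimizer).** *Fix any $\lambda,\mu>0$. For almost every admissible $(X,a,b,W_0)$, Algorithm 1 has the following properties:*

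*(P1) there are $C>0$ and $\rho\in(0,1)$ such that $\|W_k-W^\star\|\le C\rho^k$;*

*(P2) the run settles;*

*(P3) the limit $W^\star$ is a local minimizer of $h$ on $\mathbb B$.*

Before proving Theorem 2, we describe the critical points for generic data.

**Lemma 3.** *Let $\mathcal A\subseteq\mathbb R^d$ be an affine subspace. For almost every $X$, every critical point $w$ of $h|_{\mathcal A}$ has two properties:*

*(i) $|h(W)-h(w)|\le C\|\nabla(h|_{\mathcal A})(W)\|^2$ for $W\in\mathcal A$ near $w$;*

*(ii) if $\nabla^2(h|_{\mathcal A})(w)\succeq0$, then $w$ is a local minimizer on $\mathcal A$.*

**Proof.** Identify $\mathcal A$ with a Euclidean space. Let $\phi(W)=FG$, a map of degree at most two, and let $L(W)$ be its Jacobian. For $R\in\mathbb R^{m\times n}$, let $Q_R$ be the constant Hessian of $\langle R,\phi\rangle$. Partition the algebraic set $\{(W,R):L(W)^TR=0\}$ into finitely many smooth manifolds on which $\operatorname{rank}Q_R$ is constant. By Sard's theorem, almost every $X$ is a regular value of $(W,R)\mapsto\phi(W)-R$ on each of them.

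Fix such an $X$ and a critical point $w$. Put $R=\phi(w)-X$, $L=L(w)$, and $Q=Q_R$. Let $\mathcal T$ be the tangent space of the manifold through $(w,R)$. Every $(u,y)\in\mathcal T$ satisfies

$$Qu+L^Ty=0,\qquad v^TQ_yv'=0\quad\text{for all }v,v'\in\ker Q. \tag{19}$$

The second identity follows from the constant rank: extend $v'$ to a smooth kernel field and differentiate. By regularity, $(u,y)\mapsto Lu-y$ maps $\mathcal T$ onto $\mathbb R^{m\times n}$.

The Hessian at $w$ is $L^TL+Q$. If $v$ is in its kernel, then

$$\langle Lv,Lu-y\rangle=\langle(L^TL+Q)v,u\rangle=0\quad\text{on }\mathcal T.$$

Thus $Lv=0$, and the kernel of the Hessian is $\ker L\cap\ker Q$.

Let $Y$ be the orthogonal complement of $\{y:(u,y)\in\mathcal T\}$. For $v,v'\in\ker Q$, Equation (19) gives

$$\langle y,L(w+v')v\rangle=-\langle Qu,v\rangle+v^TQ_yv'=0.$$

So the derivative of $\phi|_{w+\ker Q}$ has its image in $Y$ at every point.

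At $w$, this image is all of $Y$. Indeed, write $\eta\in Y$ as $Lu-y$ with $(u,y)\in\mathcal T$. For every $(u',y')\in\mathcal T$, the symmetry of $Q$ gives $0=\langle y',\eta\rangle=\langle y,Lu'-y'\rangle$. Hence $y=0$, $Qu=0$, and $\eta=Lu$.

Therefore $\phi|_{w+\ker Q}$ has constant rank near $w$. Its fiber through $w$ is locally a manifold with tangent space $\ker L\cap\ker Q$. This fiber consists of critical points, because the residual there is $R$ and $L(w+v)^TR=Qv=0$. In other words, $h|_{\mathcal A}$ is Morse–Bott at $w$. In local coordinates $(s,t)$ in which the fiber is $\{t=0\}$,

$$h-h(w)=\tfrac12t^T\Sigma t+o(\|t\|^2),\qquad \nabla_th=\Sigma t+o(\|t\|)$$

as $(s,t)\to0$, with $\Sigma$ invertible. Both assertions follow. □

**Proof of Theorem 2.** Consider the triples $(X,a,b)$ for which (i) or (ii) fails on the affine hull of some face of $\mathbb B$. They form a semialgebraic set, which is null by Lemma 3 and Fubini's theorem. We exclude this set and the null set in Theorem 1 (P2).

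(P1) Let $\mathcal A_k$ be the affine hull of the smallest face containing $W_k$. The multiplier $\nu_k$ is normal to $\mathcal A_k$, so Equation (5) gives $\|\nabla(h|_{\mathcal A_k})(W_k)\|\le C\|\Delta W_k\|$. For large $k$, the space $\mathcal A_k$ is one that occurs infinitely often. It therefore contains $W^\star$ as a critical point of the restricted objective. Lemma 3 (i) and Equation (5) yield

$$0\le h(W_k)-h(W^\star)\le C\|\Delta W_k\|^2\le C\big(h(W_{k-1})-h(W_k)\big).$$

The objective gap thus decreases geometrically. So does $\|\Delta W_k\|$, and summation proves (P1).

(P2) This follows from (P1) and Proposition 2.

(P3) By Theorem 1, $\nabla^2h(W^\star)_Z\succeq0$. Lemma 3 (ii) shows that $W^\star$ is a local minimizer on $\mathcal A=\{W:W_{Z^c}=W^\star_{Z^c}\}$. Each coordinate outside $Z$ is at a lower bound with a positive partial derivative, or at an upper bound with a negative one. These signs persist near $W^\star$. For nearby $W\in\mathbb B$, moving those coordinates to their bounds gives a point $W'\in\mathcal A$ with $h(W)\ge h(W')\ge h(W^\star)$. This completes the proof of Theorem 2. □

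## 4 A UNIFORMLY BOUNDED VARIATION

In practice, all entries often share one interval, as in the experiments of [8]. Clipping can then make two components exactly equal, after which they never separate. We show that random data and random initialization do not prevent this.

**Theorem 3 (Failure for uniform bounds).** *Let $m=n=3$ and $r=2$, and let every interval be $[0,1]$. For every admissible pair $0<\lambda,\mu<1/6$, there is a nonempty open set of pairs $(X,W_0)$, with $X>0$ and $W_0$ in the interior of $\mathbb B$, on which Algorithm 1 converges to an active strict saddle.*

**Proof of Theorem 3.** Points of the form $F=[f,f]$, $G=[g,g]^T$ keep this form under Algorithm 1. At such a point, the gradients with respect to a column of $F$ and a row of $G$ are

$$2\|g\|^2f-Xg\qquad\text{and}\qquad 2\|f\|^2g-X^Tf.$$

For small $\epsilon>0$, take

$$X_\epsilon=\begin{bmatrix}5&\frac12-7\epsilon&\frac12\\ \frac12+\epsilon&4&4\\ \frac12&4&4\end{bmatrix},\qquad f_0=(1,1,1),\qquad g_0=(1,1,1-\mu).$$

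The first $F$-gradient is $\big(7\epsilon-\frac72\mu+2\mu^2,\ -\frac52-\epsilon+2\mu^2,\ -\frac52+2\mu^2\big)$, which is entrywise negative. The following $G$-gradient is $\big(-\epsilon,\ -\frac52+7\epsilon,\ -\frac52-6\mu\big)$. Hence all twelve unprojected entries exceed 1. These strict inequalities persist for all nearby $(X,W_0)$, whether or not the components of $W_0$ are equal. On this neighborhood, $W_1$ is the all-ones point.

Now consider $f=(s,1,1)$ and $g=(t,1,1)$, with $(s,t)\in[1-\delta,1]^2$. For small $\delta$ and $X$ near $X_0$, the partial derivatives in the second and third positions are close to $-5/2$, so those entries remain at 1. The other two partial derivatives are

$$\alpha(s,t)=2s(t^2+2)-X_{11}t-X_{12}-X_{13},$$

$$\beta(s,t)=2t(s^2+2)-X_{11}s-X_{21}-X_{31}.$$

At $X_0$ and $(1,1)$, they vanish and have Jacobian $\begin{bmatrix}6&-1\\-1&6\end{bmatrix}$. By the implicit function theorem, they have a common zero $(s^\star,t^\star)$ that depends smoothly on $X$. At $X_\epsilon$,

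$$s^\star=1-\tfrac{41}{35}\epsilon+O(\epsilon^2),\qquad t^\star=1-\tfrac1{35}\epsilon+O(\epsilon^2).$$

Thus $(s^\star,t^\star)\in(1-\delta/2,1)^2$ for small $\epsilon$ and all $X$ sufficiently near $X_\epsilon$.

On the square, the absolute values of the two partial derivatives of $s-\lambda\alpha$ sum to at most $1-4\lambda$. For $t-\mu\beta$, they sum to at most $1-4\mu$. Since clipping is nonexpansive, no half-step increases the maximum-norm distance to $(s^\star,t^\star)$, and each full iteration multiplies it by at most $1-4\min(\lambda,\mu)$. The run therefore stays in the square and converges to $(s^\star,t^\star)$. Its limit $W^\star$ is strictly complementary.

Let $\Gamma_F$ have first row $(1,-1)$, let $\Gamma_G$ have first column $(1,-1)^T$, and let their other entries be zero. The direction $\Gamma=(\Gamma_F,\Gamma_G)$ is supported on $K$. Since $\Gamma_FG^\star=F^\star\Gamma_G=0$, we have

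$$h(W^\star+\tau\Gamma)=h(W^\star)+2\tau^2(2s^\star t^\star-X_{11})+2\tau^4.$$

The number $2s^\star t^\star-X_{11}$ is close to $-3$, so $W^\star$ is an active strict saddle. Restricting the neighborhood of starting points to the interior of $\mathbb B$ completes the proof. □

## 5 CONCLUSION

We have shown that, for almost all data, bounds, and starting points, PGrad converges linearly to a local minimizer of the factor-bounded NMF problem. For every data matrix, random bounds, starting points, and step sizes exclude active strict saddles. Theorem 3 shows that some condition on the bounds is needed for either conclusion.

Two questions remain open. For exceptional data, our results do not exclude sublinear convergence to a strict saddle that violates strict complementarity. They also perturb the lower bounds, and so do not decide whether random upper bounds suffice when all lower bounds are zero.
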